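# Convergence and error estimates for stationary Mean Field Games with non-monotone local couplings and density constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briceño-Arias, Kalise and Silva proved that a finite difference scheme for stationary Mean Field Games, with or without a density constraint, can be solved by minimizing a finite-dimensional functional, even when the coupling is not monotone. We show that these solutions approximate the continuous game, in any dimension and still without monotonicity. For a viscosity $\nu>0$, all solutions of the scheme converge along subsequences to weak solutions, pressure included. For Lipschitz couplings, the error in the optimal cost is $O(h+\min\{\nu^{1/2},h\nu^{-\gamma}\})$, where $h$ is the mesh step and $\gamma\in[1/2,3/4)$ is explicit. For the quadratic Hamiltonian, $\gamma=1/2$ and this is the exact order of the worst-case error. In that case the constrained densities also converge in $H^1$ with order $h$, for almost every small perturbation of the potential.

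## 1 Introduction

Mean Field Games (MFG), due to Lasry and Lions [15] and to Huang, Malhamé and Caines [13], model equilibria of differential games played by a continuum of small agents. In the ergodic regime, an equilibrium is described by a Hamilton–Jacobi–Bellman equation for the value function $u$ and a Fokker–Planck equation for the density $m$. We consider local couplings and allow hard congestion, that is, a constraint $m\le d$, which creates a pressure $p$ on the saturated region [9, 19].

Let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, $\nu\ge0$, $q>1$ and $q'=q/(q-1)$, and let $f:\mathbb T^n\times[0,\infty)\to\mathbb R$ be continuous. The system is

$$
\begin{aligned}
&-\nu\Delta u+\tfrac1{q'}|\nabla u|^{q'}\le f(x,m)+p+\lambda,\\
&-\nu\Delta m-\operatorname{div}\big(m|\nabla u|^{q'-2}\nabla u\big)=0,\\
&\int m\big(\tfrac1q|\nabla u|^{q'}+f(x,m)\big)+\langle p,d\rangle+\lambda=0 .
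\end{aligned}\tag{1.1}
$$

A *weak solution* consists of $u\in W^{1,q'}$ with zero mean, a probability density $m\le d$, a finite measure $p\ge0$ and $\lambda\in\mathbb R$. The functions $m|\nabla u|^{q'}$ and $(1+m)f(\cdot,m)$ must be integrable, and the first two lines hold in the sense of distributions. As in [8, 9], the third line encodes the complementarity conditions (see Remark 2.1). We allow $d\equiv+\infty$, in which case all terms containing $p$ are omitted.

Set $b(m,w)=|w|^q/(qm^{q-1})$ for $m>0$, $b(0,0)=0$, and $b=+\infty$ otherwise. Write $F(x,a)=\int_0^af(x,s)\,ds$, $\mathcal B(m,w)=\int b(m,w)$ and $\mathcal F(m)=\int F(x,m)$. Formally, (1.1) is the optimality system of

$$
V:=\inf\Big\{\mathcal B(m,w)+\mathcal F(m)\ ;\ m,w\in L^1,\ \ \nu\Delta m=\operatorname{div}w,\ \ \textstyle\int m=1,\ \ 0\le m\le d\Big\}.\tag{$P$}
$$

Briceño-Arias, Kalise and Silva [7] introduced a discretization $(P_h)$ of $(P)$, whose value we call $V_h$. Their main result [7, Theorem 2.1] states that, for every $\nu\ge0$ and every continuous $f$, minimizers exist and solve the scheme of Achdou and Capuzzo-Dolcetta [2], with a pressure when $d$ is finite. This is a statement about one grid. It gives no bound uniform in $h$ and no link with (1.1) or $(P)$.

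Convergence of this scheme was proved in [1] for monotone couplings, assuming a classical solution. Achdou and Porretta [3] obtained convergence to weak solutions, without a rate, for time-dependent systems with $\nu>0$ and Hamiltonians of at most quadratic growth. For finite elements, Osborne and Smears [21] proved error bounds under monotonicity. Berry, Ley and Silva [4] did so without monotonicity, for a discounted quadratic system with fixed viscosity, near solutions assumed to be stable in the sense of [6]. None of these works allows a density constraint. Other related results concern displacement monotone games [18], Lagrangian approximations with convex congestion [23], and the optimal cost in dynamic optimal transport [14].

Our aim is to turn the existence theorem of [7] into an approximation theorem that keeps its distinctive features: non-monotone couplings, hard congestion and small viscosity.

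- For $\nu>0$, solutions of the scheme converge along subsequences to weak solutions of (1.1), and minimizers to minimizers (Theorem 2.1). For $\nu=0$ convergence was left open in [7, Remark 2.1]. It holds for monotone couplings and fails in general (Proposition 2.2).
- For Lipschitz couplings, with no uniqueness, stability or regularity assumption on the solutions,
$$
|V_h-V|\le C\big(h+\min\{\nu^{1/2},h\nu^{-\gamma}\}\big),\qquad \gamma=\max\Big\{\frac12,\frac34-\frac1{2q}\Big\}\tag{1.2}
$$
(Theorem 3.1). For $q=2$ this is sharp for all small $h$ and all $\nu\in[0,1]$ (Theorem 4.1). The worst case, of order $h^{1/2}$, occurs when $\nu\asymp h$.
- For $\nu>0$ and almost every small perturbation of the potential, the optimal densities converge with a rate (Theorem 3.2). For $q=2$ and finite $d$, the error is $O(h)$ in $H^1$ (Theorem 3.3).

Comparing discrete and continuous transport costs by smoothing and convexity is a known strategy [11, 16]. Our main tool is a version of it that preserves the Fokker–Planck constraint exactly and whose loss is quadratic in the ratio of $h$ to the smoothing scale (Lemma 2.4).

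Section 2 contains the uniform estimates and the convergence results, Section 3 the error estimates, and Section 4 the lower bounds. Lemma 2.4 is proved in the Appendix.

## 2 The discrete problems and their convergence

### 2.1 Notation and finite difference scheme

Let $1/h$ be an integer and let $[x]$ be the point of $h\mathbb Z^n$ nearest to $x$. A *grid function* is a periodic function with $\phi(x)=\phi([x])$, so that its integral is a sum with weight $h^n$. The letter $e$ ranges over $\{\pm e_1,\dots,\pm e_n\}$. We set
$$D_e\phi=\frac{\phi(\cdot+he)-\phi}{h},\qquad D_k=D_{e_k},\qquad D\phi=(D_k\phi)_{k\le n},\qquad \Delta_h=\frac1h\sum_eD_e .$$
The adjoint of $D_e$ is $D_{-e}$. Let $d_h(x)=d([x])$, $f_h(x,a)=f([x],a)$ and $\mathcal F_h(m)=\int F([x],m)$. A *flux* for a grid function $m$ is a family of grid functions $w=(w_e)_e\ge0$ such that
$$
\int\Big(\nu m\,\Delta_h\phi+\sum_ew_eD_e\phi\Big)=0\quad\text{for every grid function }\phi .\tag{2.1}
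$$
For example, $w_e=\nu(D_em)^+$ is a flux. The discrete problem is
$$
V_h:=\inf\Big\{\mathcal B(m,w)+\mathcal F_h(m)\ ;\ w\text{ is a flux for }m,\ \ \textstyle\int m=1,\ \ 0\le m\le d_h\Big\}.\tag{$P_h$}
$$
For $n=2$ these are the two problems of [7], up to a factor $h^2$ in the cost and the sign of two components of $w$. With $\xi_e=(D_eu)^-$ and $v=|\xi|^{q'-2}\xi$, the scheme reads
$$
\begin{gathered}
-\nu\Delta_hu+\tfrac1{q'}|\xi|^{q'}+\mu=f_h(\cdot,m)+p+\lambda,\qquad w=mv\text{ is a flux for }m,\\
\textstyle\int u=0,\quad\int m=1,\quad0\le m\le d_h,\quad\mu,p\ge0,\quad\mu m=0,\quad p=0\text{ on }\{m<d_h\}.
\end{gathered}\tag{2.2}
$$

We always assume one of the following.

**(A0)** The function $d$ is finite, continuous and positive, and $\int d>1$.

**(A1)** There is $L$ such that, for all $x,y$ and $a,a'\ge0$,
$$|f(x,a)-f(y,a)|\le L|x-y|,\qquad (f(x,a)-f(x,a'))(a-a')\ge-L(\sqrt a-\sqrt{a'})^2 .$$
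Moreover, either (A0) holds and $d\in C^{1,1}$, or $d\equiv+\infty$ and $f(x,a)\to+\infty$ as $a\to\infty$.

When $d$ is finite, we replace $f(x,a)$ by $f(x,\min\{a,\max d\})$. This changes nothing and makes $f$ bounded. *Every* Lipschitz coupling then satisfies the two inequalities in (A1). If $d\equiv+\infty$, the second one holds when $f$ is locally Lipschitz and nondecreasing for large $a$. In all cases $f$ is bounded from below.

We take $\nu\in[0,1]$, since for $\nu>1$ one can divide $w$ by $\nu$ and $f$ by $\nu^q$. We also take $h\le h_0$ small. Unless stated otherwise, the positive constants $c,C,h_0$ do not depend on $h$ or $\nu$. Under (A1) they can be chosen uniformly when $f$ is perturbed by a function of $x$ ranging in a bounded set of Lipschitz functions. For finite $d$ they depend on $f$ only through $L$ and $\sup|f|$.

Fix a smooth probability density $\bar m>0$ and $\kappa>0$ with $\bar m\le d-2\kappa$, taking $\bar m=1$ if $d\equiv+\infty$. Its cell averages $\bar m_h$ satisfy $\bar m_h\le d_h-\kappa$.

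**Lemma 2.1.** *Suppose that a pair satisfies the constraints of $(P)$ or $(P_h)$, except that the upper bound is exceeded by at most $t$. Then its convex combination with $(\bar m,\nu\nabla\bar m)$, respectively $(\bar m_h,(\nu(D_e\bar m_h)^+)_e)$, with weight $t/(t+\kappa)$ on the latter, is feasible. The cost increases by at most $Ct$.*

**Proof.** Feasibility is immediate. The functional $\mathcal B$ is convex and nonnegative, and $\mathcal F,\mathcal F_h$ are Lipschitz in $L^1$ when $d$ is finite. ∎

The next statement is [7, Theorem 2.1]. We recall the argument, which works for every $n$.

**Proposition 2.1.** *Problem $(P_h)$ has a minimizer, and every minimizer $(m,w)$ is part of a solution of (2.2).*

**Proof.** The sublevel sets are compact. A minimizer also solves the convex problem in which $\mathcal F_h$ is replaced by its linearization. That problem has affine constraints, and $\bar m_h$ with the flux $1+\nu(D_e\bar m_h)^+$ is a feasible point in the interior of the domain of its cost. Hence it has Kuhn–Tucker multipliers [22, Theorem 28.2]. Minimizing the Lagrangian at each node, first in $w\ge0$ and then in $m\ge0$, gives (2.2). ∎

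### 2.2 Estimates independent of the mesh

**Lemma 2.2.** *Every solution of (2.2) satisfies, with $g=f_h(\cdot,m)$,*
$$
\mathcal B(m,w)+\int(gm+pd_h)+\lambda=0,\tag{2.3}
$$
$$\mathcal B(m,w)+\|\xi\|_{q'}+\|p\|_1+|\lambda|+\int|g|(1+m)\le C .$$

**Proof.** Multiply the first equation by $m$ and use (2.1) with $\phi=u$. Since $\sum_ew_eD_eu=-m|\xi|^{q'}=-q\,b(m,w)$, we get (2.3). Next multiply the first equation by $\bar m_h$, use $-\nu\int\bar m_h\Delta_hu\ge-C\|\xi\|_{q'}$, and eliminate $\lambda$ by (2.3). This gives
$$\mathcal B(m,w)+c\|\xi\|_{q'}^{q'}+\kappa\|p\|_1+\int g(m-\bar m_h)\le C .$$
If $d$ is finite, $g$ is bounded. Otherwise $g(m-1)\ge\frac13|g|(1+m)-C(1+m)$. The bound on $\lambda$ then follows from (2.3). ∎

For a positive grid function $m$, let $I_h(m)=\sum_k\int D_km\,D_k\log m$. The inequalities $(a-a')\log(a/a')\ge4(\sqrt a-\sqrt{a'})^2$ and $a\log(a'/a)\le a'-a$ give, when $\int m=1$,
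$$
4\|D\sqrt m\|_2^2\le I_h(m),\qquad\|Dm\|_1^2\le CI_h(m),\qquad\sum_e\int m\big((D_e\log m)^+\big)^2\le I_h(m).\tag{2.4}
$$

**Lemma 2.3.** *Assume (A1) and $\nu>0$, and let $\beta=\min\{1,2/q\}$. Every solution of (2.2) has $m>0$. If $h\le c\nu$, then*
$$I_h(m)\le C\big(1+\nu^{-2}\mathcal B(m,w)^\beta\big).$$

**Proof.** If $m$ vanishes at a node, so does $w$. Testing (2.1) with the indicator of that node shows that $m$ vanishes at its neighbours. Hence $m>0$ and $\mu=0$, as in [7, Corollary 2.2].

Write $I=I_h(m)$ and $\mathcal B=\mathcal B(m,w)$. As in [3], we take $\phi=\log m$ in (2.1):
$$
\nu I=\sum_e\int mv_eD_e\log m .\tag{2.5}
$$
If $q\ge2$, then (2.4) and the Cauchy–Schwarz and Hölder inequalities give $\nu^2I\le\int m|v|^2\le(q\mathcal B)^{2/q}$.

Let now $q<2$, so that $q'>2$. We first compare the solution with its translates (see [12] for this technique in the continuous setting). Set
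$$s_e=|\xi|+|\xi(\cdot+he)|,\qquad Q=\sum_e\int m\,s_e^{q'-2}|D_e\xi|^2 .$$
Subtract the first equation in (2.2) from its translate by $he$, multiply by $m$, and use (2.1) with $\phi=hD_eu$. Let $\xi'=\xi(\cdot+he)$. For every direction $\tilde e$ we have $v_{\tilde e}D_{\tilde e}u=-v_{\tilde e}\xi_{\tilde e}$ and $D_{\tilde e}u(\cdot+he)\ge-\xi'_{\tilde e}$, so
$$\int m\Big(\tfrac1{q'}|\xi'|^{q'}-\tfrac1{q'}|\xi|^{q'}-v\cdot(\xi'-\xi)\Big)\le h\int mD_e(g+p).$$
The bracket is at least $c\,s_e^{q'-2}|\xi'-\xi|^2$. Summing over $e$ gives $cQ\le\int m\Delta_h(g+p)$.

Where $p>0$, the function $m$ touches $d_h$ from below, so $\Delta_hm\le\Delta_hd_h\le C$ there. Thus $\int m\Delta_hp\le C$ by Lemma 2.2. By (A1) and (2.4),
$$\int m\Delta_hg=-\int Dm\cdot Dg\le L\|D\sqrt m\|_2^2+C\|Dm\|_1\le C(1+I).$$
Therefore $Q\le C(1+I)$.

Split $v=v^1+v^2$ with $v^1=v/\max\{1,|v|\}$. Since $|v^1|^2\le|v|^q$, the contribution of $v^1$ to (2.5) is at most $C(\mathcal BI)^{1/2}$. Since $v^2\geq0$ and $mD_e\log m\le D_em$, the contribution of $v^2$ is at most
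$$\sum_e\int v^2_eD_em\le\sum_e\int m|D_ev^2|\le C\sum_e\int_{\{s_e>1\}}m\,s_e^{q'-2}|D_e\xi|\le CQ^{1/2}\Big(\sum_e\int m\,s_e^{q'}\Big)^{1/2}.$$
Distinguishing whether $h|D_e\xi|\le s_e/2$ or not, we see that $s_e^{q'}\le C|\xi|^{q'}+4h^2s_e^{q'-2}|D_e\xi|^2$. The last sum is therefore at most $C(\mathcal B+h^2Q)$. Altogether,
$$\nu I\le C\mathcal B^{1/2}(1+I)^{1/2}+Ch(1+I),$$
which gives the result when $h\le c\nu$. ∎

### 2.3 Passing between the discrete and the continuous problem

Write $\langle z\rangle=(1+|z|^2)^{1/2}$. Let $\theta\ge0$ be an even, nonzero Schwartz function whose Fourier transform is supported in the unit ball. Let $\rho$ be the multiple of $\theta*\langle\cdot\rangle^{-n-2-1/q}$ with integral one. Then $\rho$ is even, $\rho\asymp\langle\cdot\rangle^{-n-2-1/q}$ and $|\nabla\rho|\le C\rho$. In particular $\rho$ has a finite second moment.

For $h\le\varepsilon\le1$ set $\rho_\varepsilon=\varepsilon^{-n}\rho(\cdot/\varepsilon)$ and $\tau=h/\varepsilon$. By Poisson summation,
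$$
h^n\sum_{y\in h\mathbb Z^n}\rho_\varepsilon(x-y)=1\quad\text{for all }x\in\mathbb R^n .\tag{2.6}
$$
We define $Km(x)=\int_{\mathbb R^n}K(x,y)m(y)\,dy$. The kernel is $K(x,y)=\rho_\varepsilon([x]-y)$ when passing from $(P)$ to $(P_h)$, and $K(x,y)=\rho_\varepsilon(x-[y])$ in the opposite direction. Both kernels have integral one in each variable and satisfy
$$
|K(x,y)-\rho_\varepsilon(x-y)|\le C\tau\rho_\varepsilon(x-y).\tag{2.7}
$$

**Lemma 2.4.** *Let $\mathcal B(m,w)<\infty$. If $\nu\Delta m=\operatorname{div}w$, then $Km$ has a flux $\tilde w$. If $w$ is a flux for the grid function $m$, then there is $\tilde w$ with $\nu\Delta Km=\operatorname{div}\tilde w$. In both cases $\tilde w$ can be chosen so that*
$$\mathcal B(Km,\tilde w)\le(1+C\tau^2)\,\mathcal B(m,w),\qquad C=C(n,q).$$

To control the coupling term, we use
$$S_\varepsilon(m)=\int_{\mathbb R^n}\rho_\varepsilon(z)\,\|\sqrt m(\cdot+z)-\sqrt m\|_2^2\,dz .$$
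It tends to $0$ with $\varepsilon$ for every probability density. For a positive grid function, $\|\sqrt m(\cdot+z)-\sqrt m\|_2\le C(|z|+h)\|D\sqrt m\|_2$, so
$$
S_\varepsilon(m)\le C\varepsilon^2I_h(m).\tag{2.8}
$$

**Lemma 2.5.** *Assume (A1). If $(m,w)$ is feasible for one of $(P)$ and $(P_h)$, then the value of the other problem is at most the cost of $(m,w)$ plus*
$$C\big(h+\varepsilon^2+S_\varepsilon(m)+\tau^2\mathcal B(m,w)\big).$$

**Proof.** Integrating the second inequality in (A1) gives
$$
F(x,a')\ge F(x,a)+f(x,a)(a'-a)-L(\sqrt{a'}-\sqrt a)^2 .\tag{2.9}
$$
Take $a=Km(x)$ and $a'=m(y)$, and integrate against $K(x,y)$ over $x\in\mathbb T^n$ and $y\in\mathbb R^n$. The linear term vanishes. By the triangle inequality in $L^2(K(x,y)dy)$, replacing $\sqrt{Km(x)}$ by $\sqrt{m(x)}$ in the last term costs at most a factor $4$. Hence
$$\mathcal F(Km)\le\mathcal F(m)+CS_\varepsilon(m)+\iint K(x,y)\big[F(x,m(y))-F(y,m(y))\big].$$
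The bracket is bounded by $L|x-y|m(y)$. By (2.7), replacing $K$ by $\rho_\varepsilon(x-y)$ produces an error of at most $C\tau\varepsilon=Ch$. After symmetrization in $x$ and $y$, the remaining integral equals
$$\frac12\iint\rho_\varepsilon(x-y)\int_{m(x)}^{m(y)}\big(f(x,s)-f(y,s)\big)ds\le\frac L2\int\rho_\varepsilon(z)\,|z|\,\|m(\cdot+z)-m\|_1\,dz .$$
This is at most $C(\varepsilon^2+S_\varepsilon(m))$, because $\|m(\cdot+z)-m\|_1\le2\|\sqrt m(\cdot+z)-\sqrt m\|_2$.

If $d$ is finite, the same replacement of $K$ gives $Km\le\rho_\varepsilon*d+Ch\le d+C(\varepsilon^2+h)$. Finally, $|\mathcal F_h-\mathcal F|\le Ch$ on probability densities and $|d_h-d|\le Ch$. We conclude by Lemmas 2.4 and 2.1. ∎

### 2.4 Convergence of the scheme

We can now state the main result of this section.

**Theorem 2.1.** *Assume (A0) or (A1), and fix $\nu>0$. Let $(u^h,m^h,p^h,\lambda^h)$ be any solutions of (2.2), with fluxes $w^h$, along a sequence $h\to0$.*

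(i) *Along a subsequence, $m^h\to m$ in $L^1$, $u^h\to u$ in $L^{q'}$, $Du^h\rightharpoonup\nabla u$ in $L^{q'}$, $p^h\rightharpoonup p$ as measures and $\lambda^h\to\lambda$. The limit is a weak solution of (1.1), and $\mathcal B(m^h,w^h)\to\mathcal B(m,w)$ with $w=-m|\nabla u|^{q'-2}\nabla u$.*

(ii) *We have $V_h\to V$. If the pairs $(m^h,w^h)$ are minimizers of $(P_h)$, then $(m,w)$ is a minimizer of $(P)$.*

**Proof.** *Step 1: compactness.* Lemma 2.2 and the discrete Rellich theorem give the convergence of $u^h$, $p^h$ and $\lambda^h$.

Let $P_t=e^{t\Delta_h}$. In each coordinate its kernel is the law of $h$ times a difference of two independent Poisson variables with mean $t/h^2$. Such a Poisson law is at $\ell^1$ distance at most $h/\sqrt t$ from its unit shift, so $\|D_eP_t\|_{L^1\to L^1}\le t^{-1/2}$. Since $\nu\Delta_hm^h=-\sum_eD_{-e}w^h_e$ and $\|w^h\|_1\le C$,
$$\|m^h-P_tm^h\|_1\le C\sqrt t/\nu,\qquad\|DP_tm^h\|_1\le C/\sqrt t .$$
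Thus, along a subsequence, $m^h\to m$ in $L^1$ and almost everywhere.

By Hölder's inequality the fluxes are equi-integrable. The vector fields $\sum_ew^h_e\,e$ have modulus at most $|w^h|$, and we may assume that they converge weakly in $L^1$ to some $w$. Then $(m,w)$ is feasible for $(P)$, and $\mathcal B(m,w)\le\liminf\mathcal B(m^h,w^h)$.

The functions $g^h=f_h(\cdot,m^h)$ are uniformly bounded where $m^h$ is bounded, and $\int|g^h|m^h\le C$. Hence $g^h\to g:=f(\cdot,m)$ in $L^1$. Every weak limit of $\xi^h_e$ is at least $(e\cdot\nabla u)^-$. Passing to the limit in (2.2), and in (2.3) with Fatou's lemma, we get $gm\in L^1$ and
$$\sigma:=g+p+\lambda+\nu\Delta u-\tfrac1{q'}|\nabla u|^{q'}\ge0,\qquad R:=\mathcal B(m,w)+\int gm+\langle p,d\rangle+\lambda\le0 .$$

*Step 2: identification of the limit.* Denote by a subscript $\delta$ the convolution with a standard even mollifier $\eta_\delta$. Testing $\sigma$ with $m_\delta$ gives
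$$
\begin{aligned}
\int\Big[b(m_\delta,w_\delta)+w_\delta\cdot\nabla u+\tfrac1{q'}m_\delta|\nabla u|^{q'}\Big]&+\langle\sigma,m_\delta\rangle+\langle p,d_\delta-m_\delta\rangle\\
&=\mathcal B(m_\delta,w_\delta)+\int gm_\delta+\langle p,d_\delta\rangle+\lambda .
\end{aligned}\tag{2.10}
$$
The bracket is nonnegative by Young's inequality, and the other two terms on the left are nonnegative too.

We claim that the upper limit of the right-hand side is at most $R$. By Jensen's inequality, $\mathcal B(m_\delta,w_\delta)\le\mathcal B(m,w)$. If $d$ is finite, $g$ is bounded and $\int gm_\delta\to\int gm$. Otherwise, symmetrization and (A1) give
$$\int g(m_\delta-m)\le\frac L2\int\eta_\delta(z)\Big(\|\sqrt m(\cdot+z)-\sqrt m\|_2^2+2|z|\Big)dz\to0 .$$
This proves the claim.

By Fatou's lemma, $R=0$ and Young's inequality is an equality almost everywhere for $(m,w)$. This means $w=-m|\nabla u|^{q'-2}\nabla u$, so (1.1) holds. Comparing $R=0$ with (2.3) gives $\mathcal B(m^h,w^h)\to\mathcal B(m,w)$.

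*Step 3: minimizers.* For minimizers, Step 1 and Fatou's lemma give $V\le\mathcal B(m,w)+\mathcal F(m)\le\liminf V_h$. It remains to prove $\limsup V_h\le V$. Take any feasible pair $(m',w')$ for $(P)$ with finite cost, and let $h\to0$ and then $\varepsilon\to0$. Under (A1), Lemma 2.5 applies. Under (A0), we have $Km'\to m'$ in $L^1$ and $Km'\le d_h+o(1)$. As $f$ is bounded and uniformly continuous, Lemmas 2.4 and 2.1 give the conclusion. ∎

**Remark 2.1.** Identity (2.10) holds for every weak solution, and its right-hand side has upper limit at most $0$. If $m$ is continuous, it follows that $m\sigma=0$ and $(d-m)p=0$. These are the complementarity conditions of [19]. They hold in particular when $d$ is finite, $\nu>0$ and $q>n$, since then $w\in L^q$ and $m\in W^{1,q}$.

**Proposition 2.2.** *Let $\nu=0$. If $f(x,\cdot)$ is nondecreasing, Theorem 2.1(i) holds with $m^h\to m$ weakly-$*$ in $L^\infty$. For $d\equiv2$ and $f(x,a)=2-2a$, there are discrete minimizers whose weak limit is not the density of any weak solution.*

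**Proof.** Taking $\phi=u^h$ in (2.1) gives $m^h\xi^h=0$, so $w^h=0$. If $d\equiv+\infty$, it follows that $g^h=-\lambda^h$ on $\{m^h>0\}$. Hence $m^h$ is uniformly bounded in all cases.

Let $m$ and $g$ be weak-$*$ limits of $m^h$ and $g^h$. Identity (2.10) holds with this $g$ and with $w=0$. Together with (2.3), it gives
$$\lim\int g^hm^h=-\lambda-\langle p,d\rangle\le\int gm .$$
We now use Minty's argument. Extend $f$ by $f(x,0)$ for $a<0$. For every bounded $z$,
$$0\le\lim\int(g^h-f_h(\cdot,z))(m^h-z)\le\int(g-f(\cdot,z))(m-z).$$
Taking $z=m$ shows that $R=0$. Taking $z=m\pm t\zeta$ and letting $t\to0$ shows that $g=f(\cdot,m)$. The proof ends as in Step 2 above.

In the example, $F=a(2-a)\ge0$ on $[0,2]$, so every $\{0,2\}$-valued grid function of mass one is optimal. Such functions can be chosen to converge weakly to $m=1+\frac12\sin2\pi x_1$. A weak solution with this density would have $p=\sigma=0$ by Remark 2.1. Testing the second line of (1.1) with $u$ would give $\nabla u=0$. Then $2-2m$ would be constant, which is false. ∎

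## 3 Error estimates

Throughout this section we assume (A1), and $(m^h,w^h)$ denotes any minimizer of $(P_h)$.

### 3.1 The optimal cost

Let $V_*$ be the infimum of $\mathcal F$ over probability densities $m\le d$. Then $V\ge V_*$, with equality if $\nu=0$.

**Lemma 3.1.** *We have $|V_h-V_*|+\mathcal B(m^h,w^h)\le C(h+\sqrt\nu)$ and $V-V_*\le C\sqrt\nu$.*

**Proof.** Lemma 2.1, used with $\nu=0$, gives $\mathcal F_h(m^h)\ge V_*-Ch$. It therefore suffices to prove $V_h\le V_*+C(h+\sqrt\nu)$. The bound on $V$ then follows from Theorem 2.1(ii).

Let $m\le d$ be a probability density. We may assume that $m\le M$ for a fixed constant $M$. Indeed, if $d\equiv+\infty$, choose $M\ge2$ such that $f(x,a)\ge f(y,a')$ whenever $a\ge M$ and $a'\le2$. Moving the mass $(m-M)^+$ into the available room $(2-m)^+$ does not increase $\mathcal F$.

The average of $(m,F([x],m))$ over a cell lies in the convex hull of the graph of $F([x],\cdot)$ over $[0,\min\{M,\sup_{\rm cell}d\}]$. By the Shapley–Folkman lemma in $\mathbb R^2$ [10, Appendix I], the sum of these averages is also a sum of points of these convex hulls, all but two of which lie on the graphs. Their first coordinates define a grid function $m_1$ of mass one with
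$$0\le m_1\le\min\{M,d_h+Ch\},\qquad\mathcal F_h(m_1)\le\mathcal F(m)+Ch .$$
If $\nu=0$, we conclude by Lemma 2.1.

If $\nu>0$, let $\ell=h\lceil\sqrt\nu/h\rceil$ and divide the grid into boxes with sides in $[\ell,2\ell)$. In each box, rearrange the values of $m_1$ so that they increase in lexicographic order. The resulting function $m_2$ is monotone along every coordinate line of each box. Hence
$$\|Dm_2\|_1\le C/\ell,\qquad m_2\le d_h+C\ell,\qquad\mathcal F_h(m_2)\le\mathcal F_h(m_1)+C\ell .$$

Let $m_3$ be the convolution of $m_2$ with the probability on $h\mathbb Z^n$ whose weight at $hj$ is proportional to $(\nu/(\nu+h))^{|j_1|+\dots+|j_n|}$. This probability has first moment at most $C\nu$. So $\|m_3-m_2\|_1\le C\nu/\ell$ and $m_3\le d_h+C(\ell+\nu)$.

Moreover $m_3(\cdot+he)\le(1+h/\nu)m_3$, so the flux $w_e=\nu(D_em_3)^+$ satisfies $w_e\le m_3$. It follows that $\mathcal B(m_3,w)\le C\|w\|_1\le C\nu/\ell$. Lemma 2.1 now gives $V_h\le\mathcal F(m)+C(\ell+\nu/\ell)$, as required. ∎

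**Theorem 3.1.** *Assume (A1). For every $n\ge1$, $q>1$, $\nu\in[0,1]$ and $h\le h_0$,*
$$|V_h-V|\le C\big(h+\min\{\nu^{1/2},h\nu^{-\gamma}\}\big),\qquad\gamma=\max\Big\{\frac12,\frac34-\frac1{2q}\Big\},$$
*where the minimum is $0$ if $\nu=0$. In particular, the error is $O(h)$ for each fixed $\nu$. For $q\le2$ it is $O(h^{1/2})$ uniformly in $\nu$.*

**Proof.** If $h>c\nu^{\gamma+1/2}$, the result follows from Lemma 3.1. Suppose that $h\le c\nu^{\gamma+1/2}$, so that $h\le c\nu$. Since $\gamma=(3-\beta)/4$, Lemmas 3.1 and 2.3 give
$$
\mathcal B(m^h,w^h)\le C\nu^{1/2},\qquad I_h(m^h)\le C\nu^{\beta/2-2}=C\nu^{-2\gamma-1/2}.\tag{3.1}
$$
Choose $\varepsilon^2=h\nu^{\gamma+1/2}$, which satisfies $h\le\varepsilon\le1$. By (2.8),
$$\varepsilon^2+S_\varepsilon(m^h)+\tau^2\mathcal B(m^h,w^h)\le Ch\nu^{-\gamma}.$$
Lemma 2.5 yields $V\le V_h+Ch\nu^{-\gamma}$.

For the opposite inequality, let $(m,w)$ be a minimizer of $(P)$ obtained in Theorem 2.1 as a limit of discrete minimizers. By (3.1), (2.8) and Fatou's lemma, it satisfies $\mathcal B(m,w)\le C\nu^{1/2}$ and $S_\varepsilon(m)\le C\varepsilon^2\nu^{-2\gamma-1/2}$. Apply Lemma 2.5 to $(m,w)$ with the same $\varepsilon$. ∎

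### 3.2 The densities

In the rest of this section $\nu>0$ is fixed, and constants may depend on it. Since $(P)$ can have several minimizers, we perturb the potential.

Let $(\phi_j)$ be the real trigonometric orthonormal basis of the zero-mean functions, with frequencies $k_j\in\mathbb Z^n\setminus\{0\}$. Given any $\delta>0$, set
$$U_t=\sum_j\alpha_jt_j\phi_j,\qquad\alpha_j=\delta|k_j|^{-n-2}.$$
Then $\|U_t\|_{C^1}\le C\delta$ for $t\in[-2,2]^{\mathbb N}$. "Almost every $t$" refers to independent variables $t_j$, each uniform on $[-1,1]$. Let $\|\cdot\|_*$ be the norm of $H^{-2n-1}(\mathbb T^n)$.

The proof of the next result quantifies the classical link between differentiability of a value function and uniqueness of minimizers (compare [17]).

**Theorem 3.2.** *For almost every $t$, problem $(P)$ with coupling $f+U_t$ has a unique optimal density $m$. There is $\Gamma=\Gamma(t)<\infty$ such that, for small $h$, all discrete minimizers satisfy*
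$$\|m^h-m\|_*\le\Gamma h^{1/2},\qquad\|m^h-m\|_1\le\Gamma h^{1/(4n+4)}.$$
*Moreover, $\|m'-m\|_*\le\Gamma\sqrt\eta$ for every feasible pair $(m',w')$ of cost $V+\eta$.*

**Proof.** Let $V(t)$ be the value of the perturbed problem. With the other coordinates fixed, $\psi_j(t_j):=V(t)/\alpha_j$ is concave and $\sqrt2$-Lipschitz on $[-2,2]$. Set
$$M_j(t)=1+\sup_{0<r\le1}\frac{2\psi_j(t_j)-\psi_j(t_j+r)-\psi_j(t_j-r)}{r^2}.$$
The supremum is bounded by twice the Hardy–Littlewood maximal function of the measure $-\psi_j''$, whose mass is at most $2\sqrt2$. The weak $(1,1)$ inequality gives $\mathbb P(M_j>s)\le C/s$, and so $\mathbb EM_j^{1/2}\le C$. Since $\sum_j|k_j|^{-2n-1}\alpha_j^{-1/2}<\infty$, the quantity
$$\Gamma_0(t)=\sum_j|k_j|^{-2n-1}(M_j(t)/\alpha_j)^{1/2}$$
is finite for almost every $t$. Fix such a $t$ and an optimal density $m$.

Suppose that a probability density $m'$ satisfies, for some $\eta\ge0$,
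$$
\psi_j(t_j+r)\le\psi_j(t_j)+r\int\phi_jm'+\frac\eta{\alpha_j}\qquad\text{for all }j\text{ and }|r|\le1 .\tag{3.2}
$$
The density $m$ satisfies (3.2) with $\eta=0$. Using this at $-r$, and the definition of $M_j$, we get
$$\psi_j(t_j+r)\ge\psi_j(t_j)+r\int\phi_jm-M_jr^2 .$$
Hence $|\int\phi_j(m'-m)|\le M_jr+\eta/(\alpha_jr)$ for $0<r\le1$. The left-hand side is also at most $3$, so it is at most $3(M_j\eta/\alpha_j)^{1/2}$. Therefore $\|m'-m\|_*\le C\Gamma_0\sqrt\eta$.

The density of a feasible pair of cost $V+\eta$ satisfies (3.2). This proves uniqueness and the last assertion. Next, use $m^h$ as a competitor in the discrete problem with $t_j$ replaced by $t_j+r$, and apply Theorem 3.1 to both problems. This shows that $m^h$ satisfies (3.2) with $\eta=Ch$, which gives the first bound.

Finally, $m^h-m$ is bounded in $BV$ by (2.4), (3.1) and Theorem 2.1. Mollifying at scale $r$ gives $\|m^h-m\|_1\le Cr+Cr^{-2n-1}\|m^h-m\|_*$. Take $r=h^{1/(4n+4)}$. ∎

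### 3.3 First-order convergence for the quadratic Hamiltonian

Let $q=2$ and $I(m)=4\int|\nabla\sqrt m|^2$. For fixed $m$, the minimum of $\mathcal B(m,w)$ subject to $\nu\Delta m=\operatorname{div}w$ is $\frac{\nu^2}2I(m)$, and it is attained at $w=\nu\nabla m$. This is well known [5]: mollify with a positive kernel and test with the logarithm of the mollified density. Thus $(P)$ amounts to minimizing
$$J(m)=\frac{\nu^2}2I(m)+\mathcal F(m).$$

Let $\Pi$ denote multilinear interpolation of nodal values. It preserves mass, and $\|\Pi z\|_{H^1}\asymp\|z\|_2+\|Dz\|_2$. For a positive grid function $m$ and an edge of the grid, let $a_-\le a_+$ be the values of $m$ at its ends. Set
$$l=\log\frac{a_+}{a_-},\qquad\Theta=l\,(a_+-a_--a_-l),\qquad\mathcal R(m)=h^{n-2}\sum_{\rm edges}\Theta .$$

**Lemma 3.2.** *Let $m>0$ be a grid function with a flux $w$, and let $G=\frac12\sum_e\int m\big(w_e/m-\nu(D_e\log m)^+\big)^2$. Then*
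$$\mathcal B(m,w)\ge\frac{\nu^2}2\big(I(\Pi m)+\mathcal R(m)\big)+G,\qquad\Theta\ge\frac{(a_+-a_-)^3}{2a_+^2}.$$

**Proof.** Taking $\phi=\log m$ in (2.1) gives $\sum_e\int w_e(D_e\log m)^+\ge\nu I_h(m)$. By definition, $\sum_e\int m((D_e\log m)^+)^2=I_h(m)-\mathcal R(m)$. Expanding the square in $G$, we get
$$G\le\mathcal B(m,w)-\frac{\nu^2}2\big(I_h(m)+\mathcal R(m)\big).$$
Along an edge, the integral of $|\partial\Pi m|^2/\Pi m$ equals $(a_+-a_-)l/h$. Jensen's inequality in the transverse variables gives $I(\Pi m)\le I_h(m)$. The bound on $\Theta$ follows from $l\ge(a_+-a_-)/a_+$ and $a_+-a_--a_-l=\int_{a_-}^{a_+}(1-a_-/s)\,ds$. ∎

**Theorem 3.3.** *Let $q=2$ and $\nu>0$. Let $d\in C^{1,1}$ be positive with $\int d>1$, and let $f$ be Lipschitz. Suppose either that $f(x,\cdot)$ is nondecreasing, or that $f$ is replaced by $f+U_t$ with $t$ in the set of full measure given by Theorem 3.2. Then $(P)$ has a unique optimal density $m$, and for small $h$ all discrete minimizers satisfy*
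$$\|\Pi m^h-m\|_{H^1}\le Ch .$$
*If $n\le3$, then also $\|\Pi u^h-u\|_{H^1}\le Ch$, where $u=-\nu\log m+\nu\int\log m$. The constant may depend on $\nu$ and $t$.*

**Proof.** *Step 1: regularity.* Let $m$ be optimal. Then $\varphi=\sqrt m$ minimizes $\int2\nu^2|\nabla\psi|^2+F(x,\psi^2)$ subject to $|\psi|\le\sqrt d$ and $\|\psi\|_2=1$.

We have $\int\varphi(\sqrt d-\varphi)>0$. Otherwise $\varphi/\sqrt d\in H^1$ would be an indicator function, hence constant, which contradicts $\int m=1<\int d$. So the admissible directions $-\varphi$ and $\sqrt d-\varphi$ change $\|\psi\|_2^2$ with opposite signs, and the norm constraint has a Lagrange multiplier $\lambda$ [25].

Consequently $\varphi$ solves an obstacle problem for $-2\nu^2\Delta$, with the $C^{1,1}$ obstacles $\pm\sqrt d$ and the bounded right-hand side $-(f(\cdot,m)+\lambda)\varphi$. The Lewy–Stampacchia inequalities [24, Chapter 4] give $\Delta\varphi\in L^\infty$, so $\varphi\in C^1\cap H^2$. On the open set $\{\varphi<\sqrt d\}$ the linear equation holds, and the strong maximum principle gives $\varphi>0$. Hence $m\in C^1\cap H^2$ and $m\ge c$.

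*Step 2: quadratic growth.* Let $m'\le d$ be a probability density with $J(m')=V+\eta<\infty$, and let $z=m'/m-1$. A direct computation gives
$$I(m)+I(m')-2I\Big(\frac{m+m'}2\Big)=\int_{\{m'>0\}}\frac{m^3|\nabla z|^2}{m'(m+m')}\ge c\|\nabla z\|_2^2 .$$
Since $J(\frac{m+m'}2)\ge V$, inequality (2.9) yields $c\|\nabla z\|_2^2\le\eta+C\|z\|_2^2$.

In the monotone case the last term is absent, and Poincaré's inequality applies because $\int mz=0$. In the other case we use the compactness of $H^1\subset L^2$ and the injectivity of $z\mapsto mz$. They give $\|z\|_2\le r\|z\|_{H^1}+C_r\|mz\|_*$ for every $r>0$, and $\|mz\|_*\le\Gamma\sqrt\eta$ by Theorem 3.2. In both cases,
$$
\|m'-m\|_{H^1}^2\le C\big(J(m')-V\big).\tag{3.3}
$$
In particular $m$ is unique.

*Step 3: an upper bound for $V_h$.* Let $\hat m$ be the square of the cell average of $\varphi$, normalized to have mass one. It differs from the cell average of $m$ by $O(h^2)$, uniformly. Hence $c\le\hat m\le d_h+Ch^2$ and $|D\hat m|\le C$. Since $m\in H^2$, standard interpolation estimates give
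$$\|\Pi\hat m-m\|_2+h\|\Pi\hat m-m\|_{H^1}\le Ch^2 .$$
On each edge, the values of $\hat m$ satisfy
$$\frac{(a_+-a_-)^2}{a_-}=(a_+-a_-)l+\Theta+\frac{(a_+-a_--a_-l)^2}{a_-}=4(\sqrt{a_+}-\sqrt{a_-})^2+\Theta+O(h^4).$$
By Jensen's inequality, $4\|D\sqrt{\hat m}\|_2^2\le I(m)+Ch^2$. Using the flux $\nu(D_e\hat m)^+$ and Lemma 2.1, we get
$$
V_h\le\frac{\nu^2}2\big(I(m)+\mathcal R(\hat m)\big)+\mathcal F_h(\hat m)+Ch^2 .\tag{3.4}
$$

*Step 4: comparison of the error terms.* Let $Z=\|m^h-\hat m\|_2+\|D(m^h-\hat m)\|_2$. View $\Theta$ as a function of the value $a$ at one end of an edge and of the increment $\iota$ along it. For $a$ in a compact subset of $(0,\infty)$ and small $\iota$, both $\Theta$ and $\partial_a\Theta$ are $O(|\iota|^3)$, and $\partial_\iota\Theta=O(\iota^2)$. If $(a,\iota)$ and $(a',\iota')$ correspond to $\hat m$ and $m^h$, then
$$\Theta(a',\iota')\ge\Theta(a,\iota)-Ch^3|a'-a|-Ch^2|\iota'-\iota| .$$
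Indeed, if $|a'-a|\le a/2$ and $|\iota'-\iota|\le h$, this is the mean value theorem. Otherwise the right-hand side is negative for large $C$, while $\Theta\ge0$. Summing over the edges gives $\mathcal R(m^h)\ge\mathcal R(\hat m)-ChZ$.

Let $\chi_y$ be the multilinear nodal basis. The derivative of $\mathcal G(z)=\mathcal F(\Pi z)-\mathcal F_h(z)$ in the direction $\zeta$ is
$$\int\sum_y\chi_y(x)\big[f(x,\Pi z(x))-f(y,z(y))\big]\zeta(y)\,dx .$$
It is bounded by $Ch(1+\|Dz\|_2)\|\zeta\|_2$. By (3.1), $\|Dm^h\|_2\le C$, so $\mathcal G(m^h)\le\mathcal G(\hat m)+ChZ$.

Combine these two inequalities with Lemma 3.2, (3.4) and $|\mathcal F(\Pi\hat m)-\mathcal F(m)|\le Ch^2$. The result is
$$J(\Pi m^h)+G\le V+Ch^2+ChZ .$$
Since $\Pi m^h\le d+Ch^2$, Lemma 2.1 gives a feasible $m'$ with $\|m'-\Pi m^h\|_{H^1}\le Ch^2$ and $J(m')\le J(\Pi m^h)+Ch^2$. Also $Z\le C\|m'-m\|_{H^1}+Ch$. By (3.3), $Z^2+G\le Ch^2+ChZ$. Therefore $Z\le Ch$ and $G\le Ch^2$, which proves the first estimate.

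*Step 5: the value function.* If $n\le3$, the Sobolev inequality gives $\|m^h-\hat m\|_\infty\le h^{-1/2}\|m^h-\hat m\|_6\le Ch^{1/2}$, so $m^h\ge c$. Now $w^h/m^h=\xi^h$ and $D_ku^h=\xi^h_{-e_k}(\cdot+he_k)-\xi^h_{e_k}$. Hence
$$\|D(u^h+\nu\log m^h)\|_2\le CG^{1/2}\le Ch .$$
Moreover $\|D(\log m^h-\log\hat m)\|_2\le CZ$, and $\|\Pi\log\hat m-\log m\|_{H^1}\le Ch$ as in Step 3. Poincaré's inequality concludes the proof. ∎

## 4 Optimality of the estimate for the cost

Let $q=2$ and $d\equiv2$. Denote by $\mathcal E(h,\nu)$ the supremum of $|V_h-V|$ over all couplings whose supremum norm and Lipschitz constant on $\mathbb T^n\times[0,2]$ are at most $20$.

**Theorem 4.1.** *For every $n\ge1$, all small $h$ and all $\nu\in[0,1]$,*
$$\mathcal E(h,\nu)\asymp h+\min\{\nu^{1/2},h\nu^{-1/2}\},$$
*with constants depending only on $n$.*

**Proof.** The upper bound is Theorem 3.1. For the lower bound we distinguish several ranges, using small constants $\nu_1,c_1,c_2$ and a large constant $C_1$.

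*Step 1: $\nu\ge\nu_1$ or $\nu\le C_1h^2$.* For $f=-\operatorname{dist}(x_1,h\mathbb Z)$ we have $V_h=0$, while the competitor $m\equiv1$ gives $V\le-h/4$. Thus $\mathcal E\ge h/4$, which suffices in these two ranges.

*Step 2: $h\le c_1\nu$ and $\nu\le\nu_1$.* Let $f$ be of class $C^2$. The point $(x,\Pi m^h(x))$ is the barycenter of the points $(y,m^h(y))$ with weights $\chi_y(x)$. Taylor's formula therefore gives
$$\mathcal F(\Pi m^h)\le\mathcal F_h(m^h)+Ch^2\big(1+\|\nabla_x^2f\|_\infty+\|Dm^h\|_2^2\big).$$
Since $\Pi m^h$ is feasible for $(P)$, Lemma 3.2 yields
$$
V_h-V\ge c\nu^2h\|Dm^h\|_3^3-Ch^2\big(1+\|\nabla^2_xf\|_\infty+\|Dm^h\|_2^2\big).\tag{4.1}
$$

Take $F(x,a)=W(a)+j^{-1}s(x)a$, where $W(a)=a(2-a)$, $s(x)=\sin2\pi jx_1$ and $j=\lfloor\vartheta\nu^{-1/2}\rfloor$. The density $m_0=2\cdot\mathbf 1_{\{s<0\}}$ has total variation $4j$ and $\mathcal F(m_0)=-2/(\pi j)$. Since $|\nabla\rho_\nu|\le C\rho_\nu/\nu$,
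$$V\le J(\rho_\nu*m_0)\le-\frac2{\pi j}+C\nu j\le-\frac1{2j}$$
for a small fixed $\vartheta$. Choose $\nu_1$ so that $j\ge4$. For small $c_1$, Theorem 3.1 gives $V_h\le-1/(4j)$. With $s_h(x)=s([x])$, it follows that
$$\int s_hm^h\le-\frac14,\qquad\int W(m^h)\le\frac1j,\qquad\mathcal B(m^h,w^h)\le\frac1j .$$
In particular, (2.5) gives $\|Dm^h\|_2^2\le2I_h(m^h)\le C\nu^{-3/2}$.

Let $\Phi(a)=\frac32\int_0^aW$. Since $|\Phi(a)-a|\le W(a)/2$ on $[0,2]$, we have $|\int s_h\Phi(m^h)|\ge1/8$. As $jh\le1/2$, the function $s_h$ has a discrete primitive bounded by $1/(4j)$. Summation by parts and Hölder's inequality give
$$\frac j2\le\|D_1\Phi(m^h)\|_1\le C\|W(m^h)\|_{3/2}\|Dm^h\|_3+Ch\|Dm^h\|_2^2\le Cj^{-2/3}\|Dm^h\|_3+Cc_1j .$$
For small $c_1$ we obtain $\|Dm^h\|_3^3\ge cj^5\ge c\nu^{-5/2}$. Then (4.1) gives
$$V_h-V\ge ch\nu^{-1/2}-Ch^2\nu^{-3/2}\ge\tfrac c2h\nu^{-1/2}.$$

*Step 3: $C_1h^2\le\nu\le c_2h$.* Take $f(x,a)=W'(a)+j^{-1}s(x)$, now with $W(a)=(a-\frac12)^2(a-\frac32)^2$ and $j=\lceil\nu^{-1/2}\rceil$. We add the constant $W(0)$ to both costs.

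Define a grid function of $x_1$ equal to $\frac12$ where $s_h>0$ and to $\frac32$ where $s_h<0$. Give the zeros of $s_h$ these two values in equal numbers, and the value $1$ to the zero left over, if there is one. This function has mass one and $O(j)$ jumps. With the flux $\nu(D_em)^+$, it gives
$$V_h\le-\frac1{\pi j}+Ch+C\frac{\nu^2j}h .$$

To bound $V$ from below we use the Modica–Mortola inequality [20]. Let $\Phi=\frac12$ on $[0,\frac12]$, $\Phi'=6\sqrt W$ on $[\frac12,\frac32]$, and $\Phi=\frac32$ on $[\frac32,2]$. Then $|\Phi(a)-a|\le C\sqrt{W(a)}$. For a feasible $m$, set $T=\|\partial_1\Phi(m)\|_1$. We have
$$\frac{\nu^2}2I(m)+\frac12\int W(m)\ge c\nu T,\qquad\frac12W(m)+\frac sj\big(m-\Phi(m)\big)\ge-\frac C{j^2},$$
and $\int s\,\Phi(m)\ge-\min\{1/\pi,\,T/(2\pi j)\}$. Distinguishing $T\ge j$ from $T<j$, we get $V\ge-1/(\pi j)+c\sqrt\nu-C\nu$. Hence
$$V-V_h\ge c\sqrt\nu-C\big(\nu+h+\nu^{3/2}/h\big)\ge\tfrac c2\sqrt\nu$$
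for large $C_1$ and small $c_2$.

*Step 4: $c_2h\le\nu\le h/c_1$.* Replacing $(\nu,f)$ by $(r\nu,r^2f)$ multiplies both $V_h$ and $V$ by $r^2$. Apply Step 2 with viscosity $h/c_1$ and take $r=c_1\nu/h\in[c_1c_2,1]$. This gives $\mathcal E\ge c\sqrt h$. ∎

**Remark 4.1.** Smoother data do not improve the order $h$. Fix $\nu>0$ and $f\in C^2$, and suppose that $m\equiv1$ is not optimal. Then $\liminf\|Dm^h\|_3>0$ by Theorem 2.1, and $\|Dm^h\|_2$ is bounded by (3.1). So (4.1) gives $V_h-V\ge ch$ for all small $h$.

**Concluding remarks.** The variational solutions of [7] approximate the continuous game without monotonicity and in the presence of hard congestion. The error estimates concern global minimizers. For the other solutions of the scheme we prove only subsequential convergence. We do not know whether the exponent $\gamma$ is optimal for $q\ne2$, we do not claim that the rates in Theorem 3.2 are sharp, and we obtain no rate for the pressure.

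## Appendix: proof of Lemma 2.4

*Step 1: corrected kernels.* For $0<|\zeta|\le2$, let $\Lambda(\zeta)=4\sum_k\sin^2(\zeta_k/2)$ and
$$A_0(\zeta)=\frac{|\zeta|^2}{\Lambda(\zeta)},\qquad A_k(\zeta)=\frac{\Lambda(\zeta)}{|\zeta|^2}\,\frac{\zeta_k/2}{\sin(\zeta_k/2)}\quad(1\le k\le n).$$
These functions are real and even. Since $\Lambda\asymp|\zeta|^2$ and $\Lambda-|\zeta|^2$ vanishes to fourth order, $|\partial^\alpha(A_k-1)|\le C_\alpha|\zeta|^{2-|\alpha|}$ for $0\le k\le n$. Define the kernels $\rho^k$ by $\widehat{\rho^k}(\omega)=A_k(h\omega)\hat\rho(\varepsilon\omega)$. We claim that
$$
|\rho^k(z)-\rho_\varepsilon(z)|\le C\tau^2\langle z/\varepsilon\rangle^{1/q}\rho_\varepsilon(z).\tag{A.1}
$$

By scaling we may take $\varepsilon=1$ and $h=\tau$. Multiply $A_k(\tau\omega)-1$ by a smooth cutoff that equals $1$ on the unit ball and is supported in $\{|\omega|<2\}$. Split the product into smooth dyadic pieces supported where $|\omega|\asymp2^{-i}$, $i\ge0$.

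The inverse Fourier transform of the $i$-th piece is bounded by $C\tau^22^{-i(n+2)}\langle2^{-i}z\rangle^{-n-3}$. The sum over $i$ is at most $C\tau^2\langle z\rangle^{-n-2}$, and convolution with $\rho$ preserves this bound. Since $\rho\asymp\langle z\rangle^{-n-2-1/q}$, we obtain (A.1).

*Step 2: an averaging inequality.* Let $\pi$ be a probability on $\mathbb R^n$ with $\int\langle z/\varepsilon\rangle\,d\pi\le C$. Let $r_e\ge0$ satisfy $|r_e-1|\le C\tau$ and $\int r_e\,d\pi=1$. Suppose that, for a fixed vector $a=(a_e)_e$,
$$
|X(z)|\le\big|(r_e(z)a_e)_e\big|+C\tau^2\langle z/\varepsilon\rangle^{1/q}|a| .\tag{A.2}
$$
Then
$$
\int|X|^q\,d\pi\le(1+C\tau^2)|a|^q .\tag{A.3}
$$
To see this, write $|(r_ea_e)_e|^2=|a|^2(1+Y)$. Then $|Y|\le C\tau$, and $0\le\int Y\,d\pi\le C\tau^2$ because each $r_e$ has mean one. Now use $(1+Y)^{q/2}\le1+\frac q2Y+CY^2$ and Minkowski's inequality.

Below we also use that $b$ is convex, lower semicontinuous and positively homogeneous of degree one. Thus $b$ of an integral is at most the integral of $b$.

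*Step 3: from $(P)$ to $(P_h)$.* For a node $x$ and $e=\pm e_k$, define
$$\tilde w_e(x)=\int_{\mathbb R^n}\Big(\rho^k\big(x+\tfrac h2e-y\big)\,e\cdot w(y)\Big)^+dy .$$
With $W_k=\rho^k*w_k$, we have $\tilde w_e(x)-\tilde w_{-e}(x+he)=\pm W_k(x+\frac h2e)$. So (2.1) for $(Km,\tilde w)$ is the restriction to the nodes of the identity
$$\nu\Delta_h(\rho_\varepsilon*m)=\frac1h\sum_k\Big(W_k\big(\cdot+\tfrac h2e_k\big)-W_k\big(\cdot-\tfrac h2e_k\big)\Big).$$
Both sides are trigonometric polynomials with zero mean. At a frequency $\omega\ne0$, the coefficient of the right-hand side is
$$\frac{\Lambda(h\omega)}{h^2|\omega|^2}\,\hat\rho(\varepsilon\omega)\;i\omega\cdot\hat w(\omega)=-\nu\,\frac{\Lambda(h\omega)}{h^2}\,\hat\rho(\varepsilon\omega)\,\hat m(\omega),$$
because $\operatorname{div}w=\nu\Delta m$. This is the coefficient of the left-hand side.

For fixed $y$, let $\pi_y=h^n\sum_{z\in h\mathbb Z^n-y}\rho_\varepsilon(z)\delta_z$, and let $X_y(z)$ have the components $(\rho^k(z+\frac h2e)\,e\cdot w(y))^+/\rho_\varepsilon(z)$. By the property of $b$ just recalled and by periodicity,
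$$\mathcal B(Km,\tilde w)\le\int_{\{m>0\}}\frac1{q\,m(y)^{q-1}}\int|X_y|^q\,d\pi_y\,dy .$$
By (A.1), $X_y$ satisfies (A.2) with $a_e=(e\cdot w(y))^+$ and $r_e(z)=\rho_\varepsilon(z+\frac h2e)/\rho_\varepsilon(z)$. By (2.6), $\pi_y$ is a probability and each $r_e$ has mean one. Since $|a|=|w(y)|$, (A.3) gives the stated bound.

*Step 4: from $(P_h)$ to $(P)$.* Here $Km(x)=h^n\sum_{y\in h\mathbb Z^n}\rho_\varepsilon(x-y)m(y)$. Define
$$\tilde w(x)=h^n\sum_{y\in h\mathbb Z^n}\sum_ew_e(y)\,e\int_0^1\rho^0(x-y-the)\,dt .$$
By the choice of $A_0$, we have $\Delta\rho_\varepsilon=\Delta_h\rho^0$. Testing (2.1) with the periodization of $y\mapsto\rho^0(x-y)$ therefore gives $\nu\Delta Km=\operatorname{div}\tilde w$.

Let $\pi=\rho_\varepsilon(z)\,dz$ and
$$X_y(z)=\frac1{\rho_\varepsilon(z)}\sum_ew_e(y)\,e\int_0^1\rho^0(z-the)\,dt .$$
As before,
$$\mathcal B(Km,\tilde w)\le\int_{\{m>0\}}\frac1{q\,m(y)^{q-1}}\int|X_y|^q\,d\pi\,dy .$$
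For nonnegative numbers $c_e$ we have $|\sum_ec_ee|\le|(c_e)_e|$. Together with (A.1), this shows that $X_y$ satisfies (A.2) with $a=w(y)$ and $r_e(z)=\int_0^1\rho_\varepsilon(z-the)\,dt/\rho_\varepsilon(z)$. Each $r_e$ has mean one under $\pi$, so (A.3) completes the proof. ∎
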